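# Synchronization of large directed hypergraphs via three integral links per node with size-independent gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed higher-order interactions produce signed Laplacians, whose negative eigenvalues can destroy synchronization. Distributed integral action has been observed to counteract them, but the available analysis is local and needs simultaneously triangularizable proportional and integral layers. We study what an integral layer can achieve when its topology may be designed, for $N$ nonlinear agents coupled through one scalar variable and subject to heterogeneous constant disturbances. For every proportional layer whose Laplacian has norm at most $M$, we construct an undirected, positively weighted integral layer under which all transverse modes feel nearly the same proportional gain $\tau$, the total hyperedge strength divided by $N-1$. The required integral gains are independent of $N$, and for all large $N$ each node has at most three integral links. For a class of dissipative agents with contracting internal dynamics, linear coupling and bounded mean disturbance, this gives global exponential synchronization whenever $\tau$ exceeds a one-sided Lipschitz constant by a fixed margin. For Lorenz oscillators with Prandtl number $\varsigma$, the threshold is $\tau=-\varsigma$, and below it every integral layer leaves some solutions unbounded. In general, two undirected links per node with bounded gains do not give even local stability. The construction uses the Kadison–Singer paving theorem and is an existence result with very large constants.

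## 1. Introduction

Synchronization is a basic collective behavior of networked dynamical systems, and it underlies the operation of neural circuits, power grids and teams of robots. For identical agents coupled diffusively on a graph, it is governed by the Laplacian spectrum. The Master Stability Function (MSF) decides local stability one eigenvalue at a time [2]. Lyapunov methods give global synchronization when the weakest transverse mode is coupled strongly enough [3,4].

Interactions among groups of agents [5] change this picture. The Laplacian of a directed hypergraph is that of a signed graph, and it may have eigenvalues with negative real part even when all coupling strengths are positive [6,7]. Stronger coupling then makes the corresponding modes more unstable. Spectral criteria for such networks, including recent ones [8], require every transverse eigenvalue to lie in a stability region.

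Heterogeneity is a second obstacle. Constant disturbances can be rejected by adding a distributed integral action to the diffusive, or proportional, one. This has been studied for linear agents [9,10] and, locally, for nonlinear ones [11]. Thomas Vadakkan, De Lellis and di Bernardo [1] developed an MSF for this architecture on directed hypergraphs, for layers that can be triangularized together. They also found numerically that the integral layer can compensate a negative eigenvalue of the proportional layer in a Lorenz network. It remains to determine how much can be compensated, from which initial conditions, and at what cost as the network grows.

An integral layer does not change the divergence of the vector field, so it can only redistribute the dissipation already present. In fixed dimension this mechanism is classical. Vibration, noise and rotation can stabilize linear systems with negative trace [12–14]. Weak indefinite damping acts through its averages over the undamped modes [15,16], and gyroscopic forces can exploit it [17]. Those results do not provide a stabilizing term that is a sparse Laplacian with norm independent of the dimension, which is what a large network needs.

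The present work provides such a term, for agents coupled through one scalar variable and proportional Laplacians of bounded norm. Its contributions are the following.

1. We construct an integral layer that equalizes the proportional gain over all transverse modes, up to any tolerance and with bounds independent of $N$. For large $N$ its maximum degree is at most three (Theorem 1).
2. For smooth node dynamics and any bounded synchronous trajectory, we bound the transverse exponent in terms of the mean gain $\tau$, using size-independent integral gains (Theorem 2).
3. For a class of dissipative agents with linear coupling, we prove global synchronization when $\tau$ exceeds a constant determined by the node dynamics (Theorem 3). For mismatches in the bounded terms of the coupled equation and in the internal dynamics, we obtain a size-independent error bound, and exact consensus if the agents are scalar (Corollary 3.1).
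4. We show that the threshold on $\tau$ is sharp for global synchronization of Lorenz systems, apart from the equality case. We also show that simultaneously triangularizable layers cannot reach it in general, and that degree three cannot be lowered to two in Theorem 2 (Theorem 4 and Section 5).

The main external tool is the paving theorem of Marcus, Spielman and Srivastava [18]. A connection between paving and norm-controlled commutators appears in [19], with no sparsity or Laplacian constraint. Lowering a degree to three by replacing vertices with paths is a standard device from the theory of expanders [20].

Section 2 fixes the notation and states the results that we import. Section 3 describes the network and the design problem. Section 4 contains the theorems and their proofs, Section 5 applies them to Lorenz oscillators and opinion dynamics, and Section 6 concludes.

## 2. Preliminaries

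We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $[K,Y]=KY-YK$. The vector of ones is $1_N$. The disagreement space is $\mathcal D=\{x\in\mathbb R^N:1_N^Tx=0\}$, and $\Pi$ is the orthogonal projector onto it. If $L1_N=0$, then $L_\perp$ is the operator $\Pi L$ on $\mathcal D$. Its spectrum is that of $L$ with one zero removed.

Consider a linear system with bounded coefficients and transition matrix $\Phi$. Its *exponent* (upper Bohl exponent) is the infimum of the numbers $\lambda$ such that $\|\Phi(t',t)\|\le ce^{\lambda(t'-t)}$ for some $c$ and all $t'\ge t\ge0$. It bounds the maximum Lyapunov exponent from above, with equality for constant or periodic coefficients.

### 2.1. Hypergraphs

We use the hyperdiffusive formalism of [1,6]. A directed hyperedge $e$ consists of disjoint nonempty sets of tails $\mathcal T(e)$ and heads $\mathcal H(e)$. It has a strength $\sigma_e\in\mathbb R$ and nonnegative weight vectors $\alpha_e,\beta_e\in\mathbb R^N$. These are supported on the tails and the heads respectively, and each sums to one. If $b_e$ is the indicator vector of $\mathcal H(e)$, the Laplacian of a hyperedge set $\mathcal E$ is

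$$
L=\sum_{e\in\mathcal E}\sigma_e\,b_e(\beta_e-\alpha_e)^T,\qquad L1_N=0. \tag{1}
$$

If strengths, hyperedge sizes and node degrees are bounded, so are the absolute row and column sums of $L$. In that case $\|L\|$ is bounded independently of $N$. An undirected link is a pair of opposite directed edges of equal strength.

### 2.2. Paving and expanders

**Paving theorem** [18]. *For every $\delta>0$ there is an integer $q(\delta)$ with the following property. The indices of any real symmetric matrix $T$ with zero diagonal can be colored with $q(\delta)$ colors so that the principal submatrix of each color has norm at most $\delta\|T\|$.*

**Existence of expanders.** *There is an integer $d_0$ such that, for every $k\ge1$, some symmetric stochastic $k\times k$ matrix $T$ has at most $d_0$ nonzero entries per row and satisfies $\|T-1_k1_k^T/k\|\le0.9$.*

For large $k$, the second statement follows from Friedman's theorem [21] on random 4-regular multigraphs, since $2\sqrt3/4<0.9$. For the finitely many other $k$, take $T=1_k1_k^T/k$.

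## 3. Problem Statement

We consider $N\ge2$ nodes with states $x_i=(y_i,z_i)\in\mathbb R\times\mathbb R^{n-1}$, coupled through $y_i$:

$$
\begin{aligned}
\dot y_i&=a(y_i,z_i)+\mu_i+\sum_{e\in\mathcal E_P:\ i\in\mathcal H(e)}\sigma_e\,g\big((\alpha_e-\beta_e)^Ty\big)+u_i,\\
\dot z_i&=h(y_i,z_i),\\
\dot u_i&=\sum_{e\in\mathcal E_I:\ i\in\mathcal H(e)}\sigma_e\,g\big((\alpha_e-\beta_e)^Ty\big).
\end{aligned}\tag{2}
$$

The functions $a,h,g$ are $C^2$, with $g(0)=0$ and $g'(0)=1$. The $\mu_i$ are unknown constant disturbances, and $z_i$ is absent when $n=1$. This is the closed loop of [1] with a scalar coupling channel, as in the examples of that paper. The Laplacians of the proportional layer $\mathcal E_P$ and the integral layer $\mathcal E_I$ are $L^P$ and $L^I$.

Bars denote averages over the nodes. We set $\eta=\Pi y$ and $\zeta_i=z_i-\bar z$, and measure the disagreement by $d=(|\eta|^2+|\zeta|^2)^{1/2}$. Complete synchronization means $d(t)\to0$.

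A synchronous solution has $x_i=s(t)$ and $u_i=\mu_s-\mu_i$, where $s$ solves the isolated node equation with a constant disturbance $\mu_s$. Let $w=\Pi(u+\mu)$. The transverse variational equation along this solution is

$$
\dot\eta=(a_y-L^P_\perp)\eta+w+(a_z\zeta_i)_{i=1}^N,\qquad
\dot w=-L^I_\perp\eta,\qquad
\dot\zeta_i=h_y\eta_i+h_z\zeta_i, \tag{3}
$$

where the partial derivatives are evaluated at $s(t)$. As in [1], local transverse stability refers to this equation.

The proportional layer is given. It may be disconnected and may have many negative eigenvalues, and we assume only that $\|L^P\|\le M$. The problem is to choose an integral layer that synchronizes the network, with the number of links and the total gain at each node bounded independently of $N$.

## 4. Results

We first construct the integral layer, then prove local and global synchronization, and finally show what no integral layer can do. The proportional layer enters through its *mean gain*

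$$
\tau=\frac1{N-1}\sum_{e\in\mathcal E_P}\sigma_e .
$$

**Proposition 1.** *The average of the $N-1$ eigenvalues of $L^P_\perp$ is $\tau$. In particular, $|\tau|\le\|L^P\|$.*

*Proof.* Tails and heads are disjoint, so $(\beta_e-\alpha_e)^Tb_e=1$. By (1), $\operatorname{tr}L^P_\perp=\operatorname{tr}L^P=\sum_e\sigma_e$. ∎

Let $S$ be the symmetric part of $L^P_\perp$. We will write $S-\tau I$ as a commutator with the integral Laplacian, plus a small remainder. The oscillations produced by the integral layer average such a commutator out. We need the following elementary fact.

**Lemma 1.** *Let $K$ and $A$ be symmetric operators. Suppose that $K$ has at most $p$ distinct eigenvalues, separated by at least $\Delta>0$, and that $|x^TAx|\le\delta|x|^2$ for every eigenvector $x$ of $K$. Then $A=[K,Y]+R$, where $Y$ is skew-symmetric, $\|Y\|\le p\|A\|/\Delta$ and $\|R\|\le\delta$.*

*Proof.* Let $Q_k$ be the spectral projector of $K$ for the eigenvalue $\lambda_k$. Set

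$$
R=\sum_kQ_kAQ_k,\qquad Y=\sum_{k\ne l}\frac{Q_kAQ_l}{\lambda_k-\lambda_l}.
$$

Then $[K,Y]=A-R$, $Y^T=-Y$ and $\|R\|\le\delta$. The operator $Y$ consists of at most $p\times p$ blocks, each of norm at most $\|A\|/\Delta$. ∎

**Theorem 1 (Sparse equalizing layer).** *For all $M,\varepsilon>0$ there are constants $N_0$ and $\Gamma$, depending only on $M$ and $\varepsilon$, with the following property. For every $N\ge2$ and every proportional layer with $\|L^P\|\le M$, there is an undirected graph with positive weights whose Laplacian $K$ satisfies, on $\mathcal D$,*

$$
\Gamma^{-1}I\preceq K\preceq\Gamma I,\qquad S=\tau I+[K,Y]+R, \tag{4}
$$

*where $Y$ is skew-symmetric, $\|Y\|\le\Gamma$ and $\|R\|\le\varepsilon$. If $N\ge N_0$, every node of this graph has at most three neighbors.*

*Proof.* Let $A=(S-\tau I)/(2M)$ on $\mathcal D$, extended by $A1_N=0$. This is a symmetric $N\times N$ matrix with $\operatorname{tr}A=0$ and $\|A\|\le1$. Put $\delta=\min\{1/3,\varepsilon/(18M)\}$. It suffices to obtain $A=[K,Y]+R$ with $\|R\|\le9\delta$ and with all other bounds depending only on $\delta$.

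We fix the constants in the following order. Let $q=q(\delta)$ and $p=\lceil5q/\delta^2\rceil$. Choose an integer $\ell$ with $0.9^\ell\le\delta/(4p^2)$, and then an integer $r$ with

$$
r\ge p\,d_0^{\ell},\qquad r\ge4p^2/\delta,\qquad 2(r+1)e^{-\delta^2r/32}<1. \tag{5}
$$

Finally, let $N_0=r\lceil2r^3/\delta^2\rceil$.

*Step 0: small networks.* Let $N<N_0$. A traceless symmetric operator has a unit vector on which its quadratic form vanishes, and its compression to the orthogonal complement of that vector is again traceless. Hence $\mathcal D$ has an orthonormal basis $\phi_1,\dots,\phi_{N-1}$ with $\phi_j^TA\phi_j=0$. Set

$$
K=\Pi+N^{-2}\sum_{j=1}^{N-1}j\,\phi_j\phi_j^T .
$$

The second term has norm less than $1/N$, so all off-diagonal entries of $K$ are negative. Thus $K$ is the Laplacian of a graph with positive weights. Its eigenvalues on $\mathcal D$ are simple, lie in $[1,2]$, and are separated by $N^{-2}$. Lemma 1 gives $R=0$ and $\|Y\|\le N_0^3$.

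From now on $N\ge N_0$, so that $J=\lfloor N/r\rfloor\ge2r^3/\delta^2$. The graph will consist of $J$ short paths, joined by a weak matching.

*Step 1: cells.* We partition the nodes into $J$ cells $C$, each of size $r$ or $r+1$, such that

$$
\Big|\sum_{i\in C}A_{ii}\Big|\le4,\qquad |A_{ij}|\le\delta/r\quad\text{for distinct }i,j\in C. \tag{6}
$$

Sort the nodes by the value of $A_{ii}\in[-1,1]$. Cut the first $rJ$ of them into $r$ consecutive slabs of size $J$. Fewer than $r$ nodes are left over.

Say that distinct nodes $i,j$ conflict if $|A_{ij}|>\delta/r$. Each row of $A$ has norm at most one, so each node conflicts with at most $r^2/\delta^2$ others.

Start one cell from each node of the first slab, and add the other slabs one at a time. A partial cell conflicts with at most $r^3/\delta^2\le J/2$ nodes of the next slab. Each node of that slab conflicts with at most $J/2$ cells. The bipartite graph of nonconflicting pairs therefore has minimum degree at least $J/2$, and Hall's theorem gives a perfect matching. Finally, place the leftover nodes greedily in distinct nonconflicting cells, which is possible because $r\le J/2$. This proves the second part of (6).

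For the first part, note that the ranges of $A_{ii}$ over the slabs have total length at most 2. A sum of one entry from each slab is therefore within 2 of the sum of the slab means. Since $\operatorname{tr}A=0$, the latter sum has modulus at most $r/J\le1$. A leftover node contributes at most 1.

*Step 2: a path in each cell.* The Laplacian of the unweighted path on $k$ nodes has simple eigenvalues $2-2\cos(\pi j/k)$, for $0\le j<k$. Its orthonormal eigenvectors are

$$
\phi_0(i)=k^{-1/2},\qquad \phi_j(i)=\sqrt{2/k}\,\cos\big(\pi j(i-\tfrac12)/k\big)\quad(j\ge1).
$$

Place the $k=|C|$ nodes of a cell along this path in a uniformly random order $o(1),\dots,o(k)$. For each $j$, the sum $\sum_i\phi_j(i)^2A_{o(i)o(i)}$ has a mean of modulus at most $4/r\le\delta$. A transposition changes the sum by at most $4/k$. Azuma's inequality, applied while exposing the order one node at a time, bounds the probability of a deviation larger than $\delta$ by $2e^{-\delta^2k/32}$.

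By (5), some order has deviation at most $\delta$ for all $j$. Fix such an order in each cell, and let $\phi_{C,j}\in\mathbb R^N$ be the resulting modes, extended by zero. By (6), the off-diagonal part of $A$ within a cell has norm at most $\delta$. Hence the modes form an orthonormal basis of $\mathbb R^N$ with $|\phi_{C,j}^TA\phi_{C,j}|\le3\delta$.

*Step 3: coloring the modes.* In this basis, the off-diagonal part of $A$ has norm at most $1+3\delta\le2$. The paving theorem colors the modes with $q$ colors so that

$$
|x^TAx|\le5\delta|x|^2\quad\text{whenever $x$ is a combination of modes of one color.} \tag{7}
$$

The number $q$ does not depend on $r$, which is why $r$ could be chosen after it.

The *type* of a cell is its size together with the ordered list of the colors of its modes. There are at most $2q^{r+1}$ possible types. Assign a weight $\omega\in[1,2]$ to each possible type so that the numbers $\omega\,(2-2\cos(\pi j/k))$, over all types and all $1\le j<k$, are distinct. A generic choice works, and it can be made once for each $\delta$.

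Give every link of each path the weight of its cell's type, and let $K_0$ be the Laplacian of the union of the paths. On $\mathcal D$, the kernel of $K_0$ is the space $U$ of zero-sum vectors that are constant on each cell. Every other eigenspace is spanned by modes with the same type and index, and hence with the same color. The number of distinct eigenvalues of $K_0$ is at most some $p_0$, and they are separated by at least some $\Delta_0>0$. Both constants depend only on $\delta$.

*Step 4: a target operator on $U$.* Give each cell the color of its constant mode. Let $B_0$ be the union of the cells of the most frequent color, so that $|B_0|\ge rJ/q$. Split the cells of each other color into as few batches as possible, with at most $\lfloor\delta^2J/(2q)\rfloor$ cells per batch. Since $\delta^2J/(2q)\ge1$, this integer is at least $\delta^2J/(4q)$. The node sets $D_1,\dots,D_m$ of the batches therefore satisfy

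$$
m+1\le q+4q/\delta^2\le p,\qquad |D_k|\le\delta^2|B_0|.
$$

Put $B_k=B_{k-1}\cup D_k$. Let $U_k$ be the space of vectors in $U$ supported on $B_k$, and let $P_k$ be the orthogonal projector onto $U_k$. Then $U_0\subset\dots\subset U_m=U$. We write $P=P_m$.

On $U$, the operator $K_*=\sum_{k=0}^mP_k$ has eigenvalue $m+1$ on $U_0$, and eigenvalue $m+1-k$ on $U_k\cap U_{k-1}^\perp$. Estimate (7) applies directly on $U_0$.

A unit vector $x\in U_k\cap U_{k-1}^\perp$ is constant on $B_{k-1}$. Write $x=x'+x''$, with $x'$ supported on $D_k$ and $x''$ supported on $B_{k-1}$. Since $x$ has zero sum,

$$
|x''|^2=\frac{(1_N^Tx')^2}{|B_{k-1}|}\le\frac{|D_k|}{|B_0|}\le\delta^2 .
$$

Estimate (7) applies to $x'$, and $x^TAx-x'^TAx'=x''^TA(x+x')$. Thus $|x^TAx|\le7\delta$. Lemma 1 now gives a skew-symmetric $Y_1=PY_1P$ with

$$
\|PAP-[K_*,Y_1]\|\le7\delta,\qquad\|Y_1\|\le p. \tag{8}
$$

*Step 5: approximating $K_*$ by a matching.* For each $k=0,\dots,m$, take an expander matrix $T_k$ indexed by the cells in $B_k$. Give each pair of distinct cells $C,C'$ the weight $r\sum_k(T_k^\ell)_{CC'}$, where the sum runs over those $k$ for which both cells lie in $B_k$. This weight is at most $rp$.

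Each cell has positive weight to at most $p\,d_0^\ell\le r$ other cells. We can therefore realize each positive weight as a link between a node of $C$ and a node of $C'$, using no node twice. Let $K_1$ be the Laplacian of this matching. Then $\|K_1\|\le2rp$.

Let $x\in U$ have the value $x_C$ on the cell $C$, and set $V_k=\min_{c\in\mathbb R}\sum_{C\subset B_k}(x_C-c)^2$. Since $x^TP_kx=\min_c\sum_{C\subset B_k}|C|(x_C-c)^2$, we have

$$
rV_k\le x^TP_kx\le(r+1)V_k,\qquad rV_k\le|x|^2 .
$$

The contribution of $T_k$ to $x^TK_1x$ is $r$ times the quadratic form of $I-T_k^\ell$ at $(x_C)_{C\subset B_k}$. It lies within $0.9^\ell rV_k$ of $rV_k$. Summing over $k$ gives

$$
\|PK_1P-K_*\|\le p\,(0.9^\ell+1/r)\le\frac{\delta}{2p}. \tag{9}
$$

*Step 6: assembly.* Let $A'=A-[K_1,Y_1]$. This operator is symmetric, and $\|A'\|\le1+4rp^2$. By (8) and (9),

$$
\|PA'P\|=\|PAP-[PK_1P,Y_1]\|\le8\delta .
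$$

If $x$ is an eigenvector of $K_0$ with nonzero eigenvalue, then $Y_1x=0$. Hence $x^TA'x=x^TAx$, and (7) applies. Lemma 1 therefore yields

$$
A'=[K_0,Y_0]+R_0,\qquad\|R_0\|\le8\delta,\qquad\|Y_0\|\le\Gamma_0:=p_0(1+4rp^2)/\Delta_0 .
$$

Choose $\xi>0$, depending only on $\delta$, with $4rp\,\xi\le\min\{\delta/\Gamma_0,\Delta_0\}$. Set

$$
K=K_0+\xi K_1,\qquad Y=Y_0+\xi^{-1}Y_1 .
$$

Since $K_0Y_1=Y_1K_0=0$, we obtain $A-[K,Y]=R_0-\xi[K_1,Y_0]$, whose norm is at most $9\delta$. The norms of $K$ and $Y$ are bounded in terms of $\delta$. Each node has at most two path links and one matching link.

It remains to bound $K$ from below. For $x\in\mathcal D$, put $x'=Px$ and $x''=x-x'$. By (9), $x'^TK_1x'\ge|x'|^2/2$. Since $K_1\succeq0$,

$$
x^TK_1x\ge\tfrac12x'^TK_1x'-x''^TK_1x''\ge\tfrac14|x'|^2-2rp\,|x''|^2 .
$$

Also $x^TK_0x\ge\Delta_0|x''|^2$. Hence $x^TKx\ge\min\{\xi/4,\Delta_0/2\}\,|x|^2$, which completes the proof. ∎

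We use the integral layer $L^I=\sigma K$. The total integral gain at each node is then at most $\sigma\Gamma$. The next lemma turns (4) into a Lyapunov inequality whose constants do not involve $N$.

**Lemma 2.** *Let $K$ and $Y$ be as in Theorem 1, and let $b>0$. Suppose that $\eta(t),v(t)\in\mathcal D$ satisfy*

$$
\dot\eta=-L^P_\perp\eta+v+F,\qquad\dot v=-\sigma K\eta+G, \tag{10}
$$

*where $|F|\le b|\eta|$ and $\eta^TF\le\kappa(t)|\eta|^2$ for a $C^1$ function $\kappa$ with $|\kappa|,|\dot\kappa|\le b$. Define*

$$
E=|\eta|^2+\sigma^{-1}v^TK^{-1}v,\qquad H=4Y-(\tau-\kappa)K^{-1},\qquad W=E+\sigma^{-1}\eta^THv .
$$

*There are $\sigma_0$ and $c$, depending only on $M,\varepsilon,b$, such that for $\sigma\ge\sigma_0$ we have $E/2\le W\le2E$ and*

$$
\dot W\le(\kappa-\tau+3\varepsilon)W+c\,\sigma^{-1}|G|^2. \tag{11}
$$

*Proof.* Skew-symmetry gives $\eta^T[K,Y]\eta=-2\eta^TYK\eta$. By (4),

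$$
\begin{aligned}
\dot E&=-2\eta^TS\eta+2\eta^TF+2\sigma^{-1}v^TK^{-1}G\\
&\le2(\kappa-\tau+\varepsilon)|\eta|^2+4\eta^TYK\eta+2\sigma^{-1}v^TK^{-1}G .
\end{aligned}
$$

Since $v^TYv=0$,

$$
\begin{aligned}
\frac{d}{dt}\big(\sigma^{-1}\eta^THv\big)={}&(\kappa-\tau)\big(\sigma^{-1}v^TK^{-1}v-|\eta|^2\big)-4\eta^TYK\eta\\
&+\sigma^{-1}\big[(F-L^P_\perp\eta)^THv+\eta^THG+\eta^T\dot Hv\big].
\end{aligned}
$$

The terms $\pm4\eta^TYK\eta$ cancel in the sum. We have $|\eta|\le\sqrt E$ and $|v|\le\sqrt{\Gamma\sigma E}$, and the norms of $H$ and $\dot H$ are bounded in terms of $M,\Gamma,b$. For $\sigma\ge1$ it follows that

$$
|W-E|\le c\sigma^{-1/2}E,\qquad
\dot W\le(\kappa-\tau+2\varepsilon)E+c\sigma^{-1/2}\big(E+\sqrt E\,|G|\big).
$$

Young's inequality bounds $c\sigma^{-1/2}\sqrt E|G|$ by $\varepsilon E/4+c^2\varepsilon^{-1}\sigma^{-1}|G|^2$. Taking $\sigma_0$ large gives both claims. ∎

We now treat local stability. Given a bounded synchronous trajectory $s(t)$, let $\kappa_s$ be the exponent of the scalar equation $\dot\chi=a_y(s(t))\chi$. Let $\lambda_s$ be the exponent of $\dot\chi=h_z(s(t))\chi$, with $\lambda_s=-\infty$ if $n=1$. Both are properties of a single node.

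**Theorem 2 (Local transverse stability).** *Fix a bounded synchronous trajectory $s$ and $M,\varepsilon>0$. There is $\sigma_*$, depending only on the node dynamics, $s$, $M$ and $\varepsilon$, such that the following holds for every $N\ge2$. If $\|L^P\|\le M$ and $L^I=\sigma K$, with $K$ from Theorem 1 and $\sigma\ge\sigma_*$, then the exponent of (3) is at most*

$$
\max\Big\{\lambda_s,\ \frac{\kappa_s-\tau}{2}\Big\}+3\varepsilon . \tag{12}
$$

*In particular, the synchronous solution is locally transversely stable when (12) is negative.*

*Proof.* Below, $c$ denotes constants that depend only on the node dynamics, $s$, $M$ and $\varepsilon$. Put $v=w+(a_z\zeta_i)_i$. Then (3) takes the form (10), with $F=a_y\eta$, $\kappa(t)=a_y(s(t))$ and

$$
G_i=\dot a_z\zeta_i+a_z(h_y\eta_i+h_z\zeta_i).
$$

Hence $|G|^2\le c(|\eta|^2+|\zeta|^2)$.

Let $\Phi$ be the transition matrix of $h_z(s(t))$, and define

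$$
Q(t)=\int_t^\infty e^{-2(\lambda_s+\varepsilon)(t'-t)}\,\Phi(t',t)^T\Phi(t',t)\,dt' .
$$

This matrix is bounded above by the definition of $\lambda_s$, and it is uniformly positive definite because $h_z$ is bounded. It satisfies $\dot Q+h_z^TQ+Qh_z=2(\lambda_s+\varepsilon)Q-I$. Thus $Z=\sum_i\zeta_i^TQ\zeta_i$ obeys

$$
\dot Z\le2(\lambda_s+\varepsilon)Z+c|\eta|^2 .
$$

For $n=1$, omit $Z$.

Next, let

$$
\psi(t)=\sup_{t'\ge t}\int_t^{t'}\big(\kappa(t'')-\kappa_s-\varepsilon\big)\,dt'' .
$$

This function is nonnegative, bounded and Lipschitz, and $\dot\psi\le\kappa_s+\varepsilon-\kappa$ almost everywhere. For $V=e^\psi W+\sigma^{-1/2}Z$, inequality (11) gives

$$
\begin{aligned}
\dot V&\le(\kappa_s-\tau+4\varepsilon)e^\psi W+c\sigma^{-1}(W+Z)+\sigma^{-1/2}\big(2(\lambda_s+\varepsilon)Z+cW\big)\\
&\le\big(\max\{\kappa_s-\tau,2\lambda_s\}+4\varepsilon+c\sigma^{-1/2}\big)V .
\end{aligned}
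$$

Choose $\sigma_*\ge\sigma_0$ with $c\sigma_*^{-1/2}\le2\varepsilon$. The function $V$ is equivalent to $|\eta|^2+|w|^2+|\zeta|^2$, uniformly in time, so (12) follows. ∎

**Remark 1.** The individual eigenvalues of $L^P$ do not appear in (12). The proportional layer acts as if all its transverse eigenvalues were equal to their mean. Networks with equal transverse eigenvalues are the optimally synchronizable ones in the sense of [22].

For global synchronization we need more structure in the node dynamics.

**Assumption 1.** There are constants $\varsigma,\nu>0$ and $\kappa\in\mathbb R$, and a compact convex set $\mathcal Z\subset\mathbb R^{n-1}$, with the following properties.

1. For every continuous input $y(t)$, each solution of $\dot z=h(y(t),z)$ obeys a bound that depends only on $z(0)$. If the input is defined for all $t\ge0$, then $z(t)\in\mathcal Z$ for all large $t$.
2. The function $a_0(y,z)=a(y,z)+\varsigma y$ is bounded on $\mathbb R\times B$ for every bounded set $B$.
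3. On $\mathbb R\times\mathcal Z$, the derivatives $a_y$ and $h_y$ are bounded, $a_y\le\kappa$, and $h_z+h_z^T\preceq-2\nu I$.

For $n=1$, the conditions on $h$ are void and we set $\nu=\infty$. Boundedness of $a_0$ implies $\kappa\ge-\varsigma$.

With linear coupling and an undirected integral layer, $\bar u$ is constant. The effective mean disturbance is then $\mu_s=\bar\mu+\bar u(0)$.

**Theorem 3 (Global synchronization).** *Let Assumption 1 hold and let $g(y)=y$. Fix $M,\gamma,m_0>0$, and put $\lambda=\min\{\nu/2,\gamma/4\}$. There is $\sigma_*$, depending only on the node dynamics, $M$, $\gamma$ and $m_0$, such that the following holds for every $N\ge2$. Suppose that*

$$
\|L^P\|\le M,\qquad\tau\ge\kappa+\gamma .
$$

*Let $L^I=\sigma K$, with $K$ from Theorem 1 for $\varepsilon=\lambda/2$, and $\sigma\ge\sigma_*$. Then every solution of (2) with $|\bar\mu+\bar u(0)|\le m_0$ is bounded on $[0,\infty)$ and satisfies $d(t)=O(e^{-\lambda t})$.*

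*Proof.* Below, $c$ denotes constants that depend only on the node dynamics, $M$, $\gamma$ and $m_0$.

*Step 1: bounds on the mean motion.* The $z_i$ are bounded, so $(y,u)$ solves a linear system with bounded forcing. The solution therefore exists for all $t\ge0$, and eventually every $z_i$ lies in $\mathcal Z$. The transverse variables satisfy

$$
\dot\eta=-(\varsigma I+L^P_\perp)\eta+w+\Pi\big(a_0(y_i,z_i)\big)_i,\qquad\dot w=-L^I_\perp\eta. \tag{13}
$$

Apply Lemma 2 to the unforced part of (13), with $F=-\varsigma\eta$, $G=0$ and the constant function $-\varsigma$ in the role of $\kappa(t)$. Since $\tau+\varsigma\ge\gamma\ge4\lambda$, we get $\dot W\le-2\lambda W$. The unforced flow therefore has norm at most $2e^{-\lambda t}$ with respect to $\sqrt E$.

In that norm, the forcing is eventually at most $c\sqrt N$. By variation of constants, $(\eta,w)$ is bounded, and $|\eta|\le c\sqrt N$ for all large $t$. The mean satisfies

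$$
\dot{\bar y}=-\varsigma\bar y+\frac1N\sum_ia_0(y_i,z_i)+\mu_s-\frac1N1_N^TL^P\eta .
$$

The last term has modulus at most $M|\eta|/\sqrt N$. Hence the solution is bounded, and

$$
|\bar y|+|\dot{\bar y}|\le c\quad\text{for all large }t. \tag{14}
$$

*Step 2: contraction.* Consider times at which (14) holds and all $z_i$ lie in $\mathcal Z$. Put $v=w+\Pi(a(\bar y,z_i))_i$. Then (10) holds with

$$
F=\Pi\big(a(y_i,z_i)-a(\bar y,z_i)\big)_i,\qquad
G=\Pi\big(a_y(\bar y,z_i)\,\dot{\bar y}+a_z(\bar y,z_i)\,h(y_i,z_i)\big)_i . \tag{15}
$$

Assumption 1 gives $|F|\le c|\eta|$ and $\eta^TF\le\kappa|\eta|^2$.

Because of the projector $\Pi$, we may subtract from each entry defining $G$ its value at $(y_i,z_i)=(\bar y,\bar z)$. The difference is at most $c(|\eta_i|+|\zeta_i|)$. Here we use the bound on $h_y$, estimate (14), and the smoothness of $a$ and $h$ on the compact convex set $[-c,c]\times\mathcal Z$. With $Z=|\zeta|^2$, this gives $|G|^2\le c(|\eta|^2+Z)$.

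Since $\sum_i\zeta_i=0$,

$$
\dot Z=2\sum_i\zeta_i^T\big(h(y_i,z_i)-h(\bar y,\bar z)\big)\le-2\nu Z+c|\eta|\sqrt Z\le-3\lambda Z+c|\eta|^2 .
$$

Lemma 2 gives

$$
\dot W\le-\tfrac52\lambda W+c\sigma^{-1}|G|^2. \tag{16}
$$

Therefore $V=W+\sigma^{-1/2}Z$ satisfies $\dot V\le(-\tfrac52\lambda+c\sigma^{-1/2})V$. For $\sigma_*$ large, $\dot V\le-2\lambda V$, which proves the claim. ∎

The same layer also controls mismatches that are not constant disturbances.

**Corollary 3.1.** *Let node $i$ have dynamics $a(\cdot,\cdot,\theta_i)$ and $h(\cdot,\cdot,\theta_i)$, jointly $C^2$, with $\theta_i$ in a compact set. Suppose that Assumption 1 holds with the same constants, bounds and set $\mathcal Z$ for all parameter values. Keep the other hypotheses of Theorem 3, enlarging $\sigma_*$ independently of $N$ if necessary. Then*

$$
\limsup_{t\to\infty}\frac1N\sum_i(y_i-\bar y)^2\le\frac c\sigma ,
$$

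*with $c$ independent of $N$, $\sigma$ and the solution. If $n=1$, then $d(t)\to0$.*

*Proof.* Step 1 above is unchanged, and (15) and (16) hold with $\theta_i$ inserted in the $i$th entry. That entry of $G$, before projection, is at most $c(1+|\eta_i|)$. So eventually $|G|^2\le cN$, and (16) gives the first claim.

If $n=1$, then $|G|^2\le cN\dot{\bar y}^2$. Choose a function $\Psi$ with $\Psi'(y)=-\mu_s-N^{-1}\sum_ia(y,\theta_i)$. Then $\dot{\bar y}=-\Psi'(\bar y)+\chi$, where $\chi^2\le c|\eta|^2/N$. It follows that

$$
\frac d{dt}\Psi(\bar y)=(\chi-\dot{\bar y})\,\dot{\bar y}\le\tfrac12\big(\chi^2-\dot{\bar y}^2\big).
$$

For large $\sigma$, the derivative of $W/N+\sigma^{-1/2}\Psi(\bar y)$ is therefore at most $-\lambda W/N$. This function is bounded below along the solution, so $\int^\infty|\eta|^2\,dt<\infty$. Since $\eta$ and $\dot\eta$ are bounded, $\eta\to0$. ∎

We close this section with limits that apply to all integral layers, whatever their topology, signs and gains.

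**Theorem 4 (Limits of integral action).** *Let the integral layer be any directed hypergraph with real strengths.*

1. *Let Assumption 1 hold and let $g(y)=y$. In each of the following two cases, (2) has solutions with $u(0)=0$ and unbounded disagreement:*
   - *(a) $\tau<-\varsigma$;*
   - *(b) $L^P_\perp$ and $L^I_\perp$ are simultaneously triangularizable over $\mathbb C$, and $L^P$ has an eigenvalue with real part less than $-\varsigma$.*
2. *If $n=1$, the exponent of (3) along any bounded synchronous trajectory is at least $(\kappa_s-\tau)/2$.*

*Proof.* Global existence and equation (13) hold for every integral layer. The unforced part of (13) has the matrix

$$
\mathcal A=\begin{bmatrix}-\varsigma I-L^P_\perp&I\\-L^I_\perp&0\end{bmatrix}.
$$

In case (a), $\operatorname{tr}\mathcal A=-(N-1)(\varsigma+\tau)>0$. In case (b), the spectrum of $\mathcal A$ contains both roots of a polynomial $X^2+(\varsigma+\lambda^P)X+\lambda^I$ with $\Re\lambda^P<-\varsigma$. The sum of these roots has positive real part. In both cases, $\mathcal A$ has an eigenvalue $\Lambda$ with $\Re\Lambda>0$.

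Let $(l_1,l_2)$ be a left eigenvector for $\Lambda$. Then $l_1=\Lambda l_2$, so $l_1\ne0$. Fix $z(0)$ and set $u(0)=0$. The scalar $\chi=l_1\eta+l_2w$ satisfies $|\dot\chi-\Lambda\chi|\le c$, with $c$ independent of $y(0)$. Choose $y(0)$ so that $|\chi(0)|>c/\Re\Lambda$. Then $|\chi|$ grows exponentially. If $\eta$ were bounded, $w$ and $\chi$ could grow at most linearly. Hence $\eta$ is unbounded.

For $n=1$, system (3) has dimension $2(N-1)$ and trace $(N-1)(a_y-\tau)$. By Liouville's formula, the norm of its transition matrix from $t$ to $t'$ is at least $\exp\big(\tfrac12\int_t^{t'}(a_y-\tau)\big)$. This gives the second claim. ∎

## 5. Applications

We now specialize the results to the two node models considered in [1]. All statements in this section are analytical.

### 5.1. Lorenz systems with heterogeneous constant disturbances

For Lorenz systems coupled through the first variable, with parameters $\varsigma,\rho,\vartheta>0$,

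$$
a(y,z)=\varsigma(z_1-y),\qquad h(y,z)=\big(y(\rho-z_2)-z_1,\ \ yz_1-\vartheta z_2\big).
$$

Here $z_1,z_2$ denote the two components of $z$. For any input $y$, the function $D=z_1^2+(z_2-\rho)^2$ satisfies

$$
\dot D=-2z_1^2-2\vartheta z_2(z_2-\rho)\le-\min\{2,\vartheta\}D+\vartheta\rho^2 .
$$

Moreover, $a_y=-\varsigma$, $h_y=(\rho-z_2,z_1)$ and $h_z+h_z^T=-2\operatorname{diag}(1,\vartheta)$. Assumption 1 therefore holds with $\kappa=-\varsigma$, $\nu=\min\{1,\vartheta\}$ and $\mathcal Z=\{D\le1+\vartheta\rho^2/\min\{2,\vartheta\}\}$.

For linear coupling, Theorems 3 and 4 now give the same threshold. If

$$
\sum_{e\in\mathcal E_P}\sigma_e>-\varsigma(N-1), \tag{17}
$$

then, for any prescribed bound on the effective mean disturbance, some integral layer synchronizes the network from all initial node states. If the opposite strict inequality holds, no integral layer does. We do not decide the equality case.

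In particular, every directed hypergraph with nonnegative strengths satisfies (17) with margin $\gamma=\varsigma$, however negative its eigenvalues are. For $(\varsigma,\rho,\vartheta)=(10,28,8/3)$, Theorem 3 gives $d(t)=O(e^{-t/2})$, with gains that depend only on $M$ and $m_0$. This includes the empty proportional layer. Integral action alone therefore gives global synchronization, which strengthens the local numerical finding of [1].

#### 5.1.1. Simultaneously triangularizable layers cannot reach the threshold

Place $N$ nodes on a ring, with $N$ a multiple of 6. Take the hyperedges $(\{i\},\{i-1,i+1\})$, with equal head weights and a common strength $\sigma_P>0$. If $A_{\rm ring}$ is the adjacency matrix of the ring, then

$$
L^P=\sigma_P\big(\tfrac12A_{\rm ring}^2-A_{\rm ring}\big).
$$

Its eigenvalues are $2\sigma_Pc_k(c_k-1)$, where $c_k=\cos(2\pi k/N)$. For large $N$ about half of them are negative. The smallest is $-\sigma_P/2$, and $\|L^P\|=4\sigma_P$.

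Suppose that $\sigma_P>2\varsigma$. By Theorem 4, every integral layer that is simultaneously triangularizable with $L^P$ leaves some solutions unbounded, at every gain. This covers the complete graph, a copy of the proportional layer, and all other pairs of layers treated by the stability theorems of [1]. Nevertheless $\tau>0$, so Theorem 3 synchronizes these rings globally. Its gains are independent of $N$, and for large $N$ it uses at most three links per node.

#### 5.1.2. Two links per node are not enough

Let $\rho>1$ and $\mu_i=0$, let the proportional layer be empty, and consider the synchronous equilibrium $s=0$. Here $\tau=0$, $\kappa_s=-\varsigma$ and $\lambda_s=-\min\{1,\vartheta\}$. For large $N$, Theorem 2 makes this equilibrium transversely stable with degree at most three and size-independent gains.

Now take any undirected integral layer with degree at most two and weights in $(0,\omega_{\max}]$. It is either disconnected or a subgraph of an $N$-cycle. In both cases, $L^I_\perp$ has an eigenvalue $\varrho\in[0,4\pi^2\omega_{\max}/N^2]$. The characteristic polynomial of the corresponding mode of (3) has the factor

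$$
X\big[(X+\varsigma)(X+1)-\varsigma\rho\big]+\varrho\,(X+1).
$$

Since $\rho>1$, the bracket is negative at some fixed $X_0>0$. For fixed $\omega_{\max}$ and large $N$, the whole factor is negative at $X_0$, so it has a root larger than $X_0$. The equilibrium is then transversely unstable.

### 5.2. Opinion dynamics with heterogeneous agents

Consider the leaderless version of the opinion model in [1], with linear coupling and

$$
a(y,\theta_i)=-3y+\theta_i\tanh y,\qquad0<\theta_{\min}\le\theta_i\le\theta_{\max}.
$$

Assumption 1 holds uniformly, with $\varsigma=3$ and $\kappa=\theta_{\max}-3$. Suppose that $\tau\ge\theta_{\max}-3+\gamma$ and that the effective mean bias is at most $m_0$ in modulus. Then Corollary 3.1 gives exact consensus from all initial opinions, with gains independent of the size of the population. For the range $[3.2,4.8]$ used in [1], it suffices that $\tau$ exceed $1.8$ by a fixed margin.

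The same number is critical for local stability. Suppose that all $\theta_i$ equal $\theta_{\max}$ and that $\tau<\theta_{\max}-3$. By Theorem 4, the neutral consensus $s=0$ is then transversely unstable under every integral layer.

## 6. Conclusion

For agents coupled through one scalar variable, a suitably designed integral layer replaces the spectrum of a directed hypergraph by its mean, which is the total hyperedge strength divided by $N-1$. When the proportional Laplacian has bounded norm, this takes gains that do not grow with the network and, for large networks, three ordinary undirected links per node. For Lorenz systems, the resulting condition for global synchronization is sharp apart from the equality case. Reaching it can require layers that are not simultaneously triangularizable, so a mode-by-mode MSF analysis does not detect it.

The design uses knowledge of the proportional layer and free choice of the integral links. Its constants are very large, and the paving theorem supplies no efficient algorithm. For $n>1$ we also do not claim that the local bound (12) is optimal among all layers and gains. Natural next steps are efficient or distributed constructions, sharp estimates of the required gain, and coupling through several variables.
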